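\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of posterior contraction for empirical priors\\ in linear regression with unknown error variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the posterior contraction theorem of Fang and Ghosh for sparse linear regression with an empirical prior and unknown error variance. The Pythagorean theorem reduces the problem to two moments of beta variables, and the resulting inequality controls the prediction loss and the model size at once. The rate is $s^\star\log p$. It agrees with the original rate $s^\star\log(p/s^\star)$ when $s^\star\le p^{1-\eta}$, a condition that the original proof uses implicitly. We also show that the theorem is false without this condition.
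\end{abstract}

\section{Introduction}

Martin and Walker \cite{MW} and Martin, Mess and Walker \cite{MMW} proposed to center the prior of a sparse parameter at the data and to combine it with a fractional likelihood. For linear regression with known error variance, \cite{MMW} obtained contraction rates from H\"older's inequality and a formula for R\'enyi divergence. Lee, Lee and Lin \cite{LLL} allowed unknown variances in a related graphical model, under eigenvalue conditions and a stronger penalty on model size. Fang and Ghosh \cite{FG} treated the regression model itself, with an inverse gamma prior on the variance. Their main result \cite[Theorem 4]{FG} gives contraction in prediction loss, with an exponential bound on the expected posterior mass outside the ball.

The proof in \cite{FG} has several stages. It first excludes large models and then models with a large bias. For the remaining models it integrates a multivariate $t$ density, using a three-factor H\"older inequality and tail bounds for noncentral chi-squared variables. The purpose of this paper is to replace all these stages by one pointwise inequality, (\ref{product}) below, which holds for every model. Its right side is the product of two factors, and each is integrated by the same beta integral. No classification of models, noncentral distribution or H\"older inequality is needed. We also never have to show that the posterior of the variance concentrates.

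Several ingredients are borrowed. Keeping only the true model in the posterior denominator is the first step in \cite{MMW} and \cite{FG}. Deriving a rate from an exponential moment is familiar from the theory of fractional posteriors \cite{Zhang,BPY}. The use of chi-squared variables with $s+1$ and $n-s-1$ degrees of freedom for a biased model of dimension $s$ appears in the work of Baraud, Giraud and Huet \cite{BGH} on penalized least squares. Rossell \cite{Rossell} bounds posterior model probabilities through $F$ statistics. What we add is the factorization (\ref{product}), which handles the unknown variance, the bias and the posterior spread together.

Section 2 describes the model and proves the one lemma we need. The results are stated in Section 3 and proved in Section 4. Section 5 contains closing comments.

\section{The Model}

We observe
\[
y=X\beta+\sigma z,\qquad z\sim N_n(0,I_n),
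\]
where $X$ is a fixed $n\times p$ matrix with $p\ge n$, and both $\beta$ and $\sigma>0$ are unknown. For $S\subseteq\{1,\dots,p\}$, the matrix $X_S$ consists of the columns indexed by $S$. Only models with $|S|\le R$ are used, and for these $X_S$ is assumed to have full column rank. In \cite{FG}, $R$ is the rank of $X$; here it may also be smaller. We write $\hat\beta_S$ for the least squares estimator in model $S$ and put $\hat y_S=X_S\hat\beta_S$, with $\hat y_\emptyset=0$.

\subsection{The prior}

Fix positive constants $a,c,a_0,b_0,\gamma$. The prior of \cite{MMW,FG} has three parts:
\begin{itemize}
\item[(i)] $\pi(S)\propto\binom{p}{|S|}^{-1}(cp^a)^{-|S|}$ for $|S|\le R$;
\item[(ii)] $\sigma^2\sim IG(a_0,b_0)$, inverse gamma with shape $a_0$ and scale $b_0$, independently of $S$;
\item[(iii)] given $S$ and $\sigma^2$, $\beta_{S^c}=0$ and $\beta_S\sim N_{|S|}\bigl(\hat\beta_S,\sigma^2\gamma^{-1}(X_S^TX_S)^{-1}\bigr)$.
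\end{itemize}

\subsection{The posterior distribution}

The posterior $\Pi^n$ is formed with the likelihood raised to a fixed power $\alpha\in(0,1)$. Put
\[
m=a_0+\frac{\alpha n}{2},\qquad b=\frac{2b_0}{\alpha},\qquad
q=\frac1{cp^a}\Bigl(\frac{\gamma}{\alpha+\gamma}\Bigr)^{1/2},\qquad
w_S=\binom{p}{|S|}^{-1}q^{|S|},
\]
and
\[
T(\beta)=b+\|y-X\beta\|^2,\qquad T_S=b+\|y-\hat y_S\|^2 .
\]
If $\beta$ vanishes outside $S$, then
\begin{equation}\label{ls}
T(\beta)=T_S+\|X\beta-\hat y_S\|^2 .
\end{equation}
With this identity, normal--inverse gamma conjugacy gives the posterior:
\begin{equation}\label{post}
\begin{gathered}
\pi^n(S)\propto w_S\,T_S^{-m},\qquad
\sigma^2\mid S,y\sim IG(m,\alpha T_S/2),\\
\beta_S\mid\sigma^2,S,y\sim N_{|S|}\Bigl(\hat\beta_S,\frac{\sigma^2}{\alpha+\gamma}(X_S^TX_S)^{-1}\Bigr).
\end{gathered}
\end{equation}

\subsection{A moment bound for chi-squared ratios}

\begin{lemma}\label{beta}
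Let $U\sim\chi^2_\nu$ and $V\sim\chi^2_k$ be independent, where $\nu>0$ is real and $k\ge0$ is an integer. For $0\le t<\nu/2$,
\[
E\Bigl(1+\frac VU\Bigr)^t\le\Bigl(\frac{\nu}{\nu-2t}\Bigr)^k .
\]
\end{lemma}

\begin{proof}
If $k=0$, then $V=0$. Otherwise add an independent copy to $V$, obtaining $V'\ge V$ with $V'\sim\chi^2_{2k}$. Since $U/(U+V')\sim\mathrm{Beta}(\nu/2,k)$,
\[
E\Bigl(1+\frac{V'}U\Bigr)^t=\frac{\mathrm B(\nu/2-t,k)}{\mathrm B(\nu/2,k)}
=\prod_{i=0}^{k-1}\frac{\nu/2+i}{\nu/2-t+i}.
\]
The factor with $i=0$ is the largest.
\end{proof}

\subsection{Notations}

The data are generated as $y=X\beta^\star+\sigma_0z$, and $E_{\beta^\star}$ is the corresponding expectation. The support of $\beta$ is $S_\beta$. We put $S^\star=S_{\beta^\star}$, $s^\star=|S^\star|$ and
\[
r_n=s^\star\log p,\qquad \epsilon_n=s^\star\log(p/s^\star),\qquad
B_t=\{\beta:\|X(\beta-\beta^\star)\|^2>t\}.
\]
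The numbers $p$, $R$ and $s^\star$ depend on $n$. The sign $\preceq$ denotes an inequality valid for all $n\ge n_0$. Here $n_0$ may depend on these three sequences and on the fixed constants, but not otherwise on $X$, $\beta^\star$ or $\sigma_0$. Such bounds are therefore uniform in $\beta^\star$.

\section{Posterior concentration rates}

We use the following regularity conditions.
\begin{itemize}
\item[(C1)] $\sigma_0^2\le d_2$ for a constant $d_2$.
\item[(C2)] $1\le s^\star\le R$ and $s^\star\log p=o(n)$.
\item[(C3)] $\limsup R/n<1-\alpha$.
\end{itemize}
Conditions (C1) and (C3) are weaker than their counterparts in \cite{FG}, where $\sigma_0^2$ is also bounded away from zero and $R\log p=o(n)$.

Under (C3), fix $\delta\in(0,\alpha/4]$ with $\limsup R/n<1-\alpha-3\delta$, and put $K=2/\delta$. Since $q\to0$, for all large $n$ we have
\begin{equation}\label{large}
n-R-1-2m\ge3\delta n\qquad\text{and}\qquad Kq\le\tfrac12 .
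\end{equation}
Define
\[
F(\beta)=1+\frac{\|X(\beta-\beta^\star)\|^2}{2T(\beta^\star)} .
\]
All our results come from the following finite sample bound.

\begin{theorem}\label{moment}
Suppose that (\ref{large}) holds. For every $\sigma_0>0$, every $\beta^\star$ with $0\le s^\star\le R$, and every $\Delta\ge0$,
\[
E_{\beta^\star}\int_{|S_\beta|\ge\Delta}F(\beta)^{\delta n}\,\Pi^n(d\beta)\le\frac{2K\,(Kq)^\Delta}{w_{S^\star}} .
\]
\end{theorem}

Markov's inequality turns this into the contraction theorem.

\begin{theorem}[Posterior contraction]\label{main}
Assume (C1)--(C3). Let $G>0$ be arbitrary and put $M=20d_2(a+3+G)/\delta$. Then
\begin{equation}\label{rate}
E_{\beta^\star}\Pi^n(B_{Mr_n})\preceq e^{-Gr_n}\to0 .
\end{equation}
In particular, if
\begin{equation}\label{sparse}
s^\star\preceq p^{1-\eta}\quad\text{for some constant }\eta>0,
\end{equation}
then, with $M'=M/\eta$,
\begin{equation}\label{FGrate}
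E_{\beta^\star}\Pi^n(B_{M'\epsilon_n})\preceq e^{-G\epsilon_n}\to0 .
\end{equation}
\end{theorem}

\begin{remark}
Statement (\ref{FGrate}) is Theorem 4 of \cite{FG}, with an arbitrary exponent $G$. Condition (\ref{sparse}) is automatic if the standing assumption $n\ll p$ of that paper is read as $n\le p^{1-\eta}$. It is not listed separately there, but it is used. The proof of \cite[Theorem 1]{FG}, on which their Theorem 4 rests, takes from \cite{MMW} an estimate that includes $\log\{1/\pi(S^\star)\}=O(\epsilon_n)$. Since $\pi(S^\star)\le(cp^a)^{-s^\star}$, this estimate forces (\ref{sparse}).
\end{remark}

The next theorem shows that no proof can avoid (\ref{sparse}). It plays no part in the proof of Theorem \ref{main}.

\begin{theorem}\label{sharp}
Let $p$, $R$ and $s^\star$ be any sequences satisfying (C2) and (C3), and let $\sigma_0=1$. There are designs $X$ of rank $R$, with every $R$ columns linearly independent, and vectors $\beta^\star$ with $s^\star$ nonzero entries, such that
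\[
E_{\beta^\star}\Pi^n(B_{ar_n/4})\to1 .
\]
\end{theorem}

\begin{remark}
If (\ref{sparse}) fails, then $\epsilon_n/r_n\to0$ along a subsequence, and by Theorem \ref{sharp} the bound (\ref{FGrate}) fails for every $M'$ and $G$. An example is $p=\lceil n\log n\rceil$, $s^\star=\lfloor n/\log^2n\rfloor$, $R=2s^\star$, which has $n/p\to0$ and meets conditions (A1)--(A3) of \cite{FG}. Thus Theorem \ref{main} covers exactly those sequences for which the assertion of \cite{FG} holds for all designs.
\end{remark}

Theorem \ref{moment} also gives the results on dimension and on $\ell_2$ loss in \cite[Theorems 1 and 5]{FG}. Let $\kappa(s)$ be the infimum of $\|X\beta\|/\|\beta\|$ over $0<|S_\beta|\le s$.

\begin{corollary}\label{cor}
Assume (C1)--(C3). Let $C>1+1/a$ and $0<G<aC-a-1$. Then
\[
E_{\beta^\star}\Pi^n(|S_\beta|\ge Cs^\star)\preceq e^{-Gr_n}.
\]
If moreover $\kappa_n=\kappa((C+1)s^\star)>0$ and $M$ is as in Theorem \ref{main}, then
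\[
E_{\beta^\star}\Pi^n\bigl(\|\beta-\beta^\star\|^2>Mr_n/\kappa_n^2\bigr)\preceq2e^{-Gr_n}.
\]
Under (\ref{sparse}), both bounds hold with $\epsilon_n$ and $M'$ in place of $r_n$ and $M$.
\end{corollary}

\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{moment}}]
Write $h=\delta n$, so that $h\le m/2$. Fix a model $S$ of size $s\le R$. Choose a nonrandom subspace of $\mathbb R^n$ of dimension $s+1$ that contains $X\beta^\star$ and the columns of $X_S$. Let $Q$ be the orthogonal projection onto it, and put
\[
W=b+\|(I-Q)y\|^2=b+\sigma_0^2\|(I-Q)z\|^2 .
\]
For $\beta$ vanishing outside $S$, the Pythagorean theorem gives
\[
T(\beta)=W+\|Qy-X\beta\|^2,\qquad T(\beta^\star)=W+\|Qy-X\beta^\star\|^2 .
\]
In particular $W\le T_S$ and $W\le T(\beta^\star)$. Using $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$, we get
\[
F(\beta)\le1+\frac{\|Qy-X\beta\|^2}{W}+\frac{\|Qy-X\beta^\star\|^2}{W}
\le\frac{T(\beta)}{W}\cdot\frac{T(\beta^\star)}{W}.
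\]
Next, by (\ref{post}) and $T_{S^\star}\le T(\beta^\star)$,
\[
\pi^n(S)\le\frac{\pi^n(S)}{\pi^n(S^\star)}\le\frac{w_S}{w_{S^\star}}\Bigl(\frac{T(\beta^\star)}{T_S}\Bigr)^m .
\]
Multiply this by the $h$th power of the preceding bound, and drop the factor $(W/T_S)^{m-h}\le1$. The result is
\begin{equation}\label{product}
\pi^n(S)\,F(\beta)^h\le\frac{w_S}{w_{S^\star}}
\Bigl(\frac{T(\beta)}{T_S}\Bigr)^{h}\Bigl(\frac{T(\beta^\star)}{W}\Bigr)^{m+h}.
\end{equation}

We integrate (\ref{product}) first over $\beta$, under the posterior given $S$ and $y$. On the right, only $T(\beta)/T_S$ varies. By (\ref{post}), the variables
\[
U=\frac{\alpha T_S}{\sigma^2}\sim\chi^2_{2m},\qquad
V=\frac{(\alpha+\gamma)\|X\beta-\hat y_S\|^2}{\sigma^2}\sim\chi^2_s
\]
are independent, and $T(\beta)/T_S\le1+V/U$ by (\ref{ls}). So Lemma \ref{beta} gives, for every $y$,
\[
\int\Bigl(\frac{T(\beta)}{T_S}\Bigr)^h\pi^n(d\beta\mid S)\le\Bigl(\frac m{m-h}\Bigr)^s\le2^s .
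\]

We then integrate over $y$. We have $T(\beta^\star)/W\le1+\|Qz\|^2/\|(I-Q)z\|^2$, and the two squared norms are independent $\chi^2_{s+1}$ and $\chi^2_{n-s-1}$ variables. By (\ref{large}), $n-s-1-2(m+h)\ge h$. So Lemma \ref{beta} gives
\begin{equation}\label{noise}
E_{\beta^\star}\Bigl(\frac{T(\beta^\star)}{W}\Bigr)^{m+h}\le\Bigl(\frac nh\Bigr)^{s+1}=\delta^{-s-1}.
\end{equation}
Hence
\[
E_{\beta^\star}\Bigl\{\pi^n(S)\int F(\beta)^h\,\pi^n(d\beta\mid S)\Bigr\}\le K^{s+1}\frac{w_S}{w_{S^\star}} .
\]
The weights $w_S$ of the models of size $s$ add up to $q^s$. Summing over $s\ge\Delta$ and using $Kq\le1/2$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By the definitions of $w_S$ and $q$,
\begin{equation}\label{cost}
2K/w_{S^\star}\le2K(p/q)^{s^\star}=e^{(a+1+o(1))r_n}.
\end{equation}
Let $A=\{\|z\|^2\le4n\}$. Then $P(A^c)\le e^{-n}Ee^{\|z\|^2/4}=e^{-n}2^{n/2}\le e^{-n/2}$. On $A$ we have $T(\beta^\star)\le b+4d_2n\preceq5d_2n$. Recall that $r_n/n\to0$ and that $1+x\ge e^{x/2}$ for $0\le x\le1$. Thus for large $n$, on $A$, every $\beta\in B_{Mr_n}$ satisfies
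\[
F(\beta)^{\delta n}\ge\Bigl(1+\frac{Mr_n}{10d_2n}\Bigr)^{\delta n}\ge e^{(a+3+G)r_n}.
\]
Markov's inequality, Theorem \ref{moment} with $\Delta=0$, and (\ref{cost}) now give
\[
E_{\beta^\star}\Pi^n(B_{Mr_n})\preceq e^{-n/2}+e^{-(a+3+G)r_n}e^{(a+2)r_n}\preceq e^{-Gr_n}.
\]
This is (\ref{rate}). Under (\ref{sparse}) we have $\eta r_n\preceq\epsilon_n\le r_n$, and (\ref{FGrate}) follows.
\end{proof}

\begin{remark}
When $R$ is the rank of $X$, as in \cite{FG}, Theorem \ref{main} does not need $s^\star\le R$. If $s^\star>R$, apply Theorem \ref{moment} to a vector $\beta^\circ$ with at most $R$ nonzero entries and $X\beta^\circ=X\beta^\star$. The law of $y$ and the loss are unchanged, and (\ref{cost}) holds with $w_{S_{\beta^\circ}}$ on the left.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
Let $Z$ be an $R\times p$ Vandermonde matrix with distinct nodes, padded with $n-R$ zero rows. Any $R$ of its columns are independent. A real vector space is not covered by finitely many subspaces of smaller dimension. Hence the span of the first $s^\star$ columns contains a unit vector $u$ that is not a combination of fewer than $s^\star$ columns of $Z$. Write $u=Zv$, where $v$ has exactly $s^\star$ nonzero entries. For $\tau>0$ put
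\[
X=\{I-(1-\tau)uu^T\}Z,\qquad\beta^\star=(ar_n/2)^{1/2}\,v/\tau .
\]
The matrix in braces is invertible, so $X$ has rank $R$ and any $R$ of its columns are independent. Also $X\beta^\star=(ar_n/2)^{1/2}u$.

Let $|S|<s^\star$, and let $P_S$ be the projection onto the column space of $X_S$. As $\tau\to0$ with $n$ fixed, $X_S$ tends to $(I-uu^T)Z_S$. The columns of this limit are orthogonal to $u$, and they are independent by the choice of $u$. Therefore $P_Su\to0$. Fix $\tau$ so small that $\|P_Su\|^2<1/2$ for all these finitely many $S$. Then every $\beta$ with $|S_\beta|<s^\star$ lies in $B_{ar_n/4}$.

It remains to show that $\psi=\Pi^n(|S_\beta|\ge s^\star)$ satisfies $E_{\beta^\star}\psi\to0$. Apply Theorem \ref{moment} with true parameter $0$ and $\Delta=s^\star$. Since $F\ge1$ and $w_\emptyset=1$, it gives
\[
E_0\psi\preceq2K(Kq)^{s^\star}=e^{-(a+o(1))r_n}.
\]
The likelihood ratio $L$ of $N_n(X\beta^\star,I_n)$ to $N_n(0,I_n)$ has $E_0L^2=e^{\|X\beta^\star\|^2}=e^{ar_n/2}$. By the Cauchy--Schwarz inequality and $\psi^2\le\psi$,
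\[
(E_{\beta^\star}\psi)^2\le E_0L^2\cdot E_0\psi\to0 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Take $\Delta=Cs^\star$ in Theorem \ref{moment}. Since $F\ge1$ and $(Kq)^{\Delta}=e^{-(aC+o(1))r_n}$, the first bound follows from (\ref{cost}). If $|S_\beta|<Cs^\star$, then $\kappa_n^2\|\beta-\beta^\star\|^2\le\|X(\beta-\beta^\star)\|^2$. So the second bound follows from the first and (\ref{rate}). The last assertion follows from $\eta r_n\preceq\epsilon_n\le r_n$.
\end{proof}

\section{Final Remarks}

The contraction theorem of Fang and Ghosh follows from inequality (\ref{product}), one beta integral used twice, and Markov's inequality. Their results on selection consistency and asymptotic normality are not needed for it, and we have not reproved them.

The proof shows where the assumptions enter. The condition $\alpha<1$ and the bound on $R$ serve only to control the moment (\ref{noise}). That step uses only the direction of $z$, so Theorem \ref{moment} holds unchanged for every spherically symmetric error distribution. For $\alpha=1$ the beta moment used in (\ref{noise}) is infinite, and the ordinary likelihood would need a different argument.

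\begin{thebibliography}{9}

\bibitem{BGH}
Y.~Baraud, C.~Giraud and S.~Huet.
Gaussian model selection with an unknown variance.
\emph{Ann. Statist.} 37 (2009), 630--672.

\bibitem{BPY}
A.~Bhattacharya, D.~Pati and Y.~Yang.
Bayesian fractional posteriors.
\emph{Ann. Statist.} 47 (2019), 39--66.

\bibitem{FG}
X.~Fang and M.~Ghosh.
High-dimensional properties for empirical priors in linear regression with unknown error variance.
arXiv:2202.05419 (2022). Theorem numbers and comments refer to this version.

\bibitem{LLL}
K.~Lee, J.~Lee and L.~Lin.
Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors.
\emph{Ann. Statist.} 47 (2019), 3413--3437.

\bibitem{MMW}
R.~Martin, R.~Mess and S.~G.~Walker.
Empirical Bayes posterior concentration in sparse high-dimensional linear models.
\emph{Bernoulli} 23 (2017), 1822--1847.

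\bibitem{MW}
R.~Martin and S.~G.~Walker.
Asymptotically minimax empirical Bayes estimation of a sparse normal mean vector.
\emph{Electron. J. Stat.} 8 (2014), 2188--2206.

\bibitem{Rossell}
D.~Rossell.
Concentration of posterior probabilities and normalized $L_0$ criteria in regression.
arXiv:1806.04071 (2018).

\bibitem{Zhang}
T.~Zhang.
From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation.
\emph{Ann. Statist.} 34 (2006), 2180--2210.

\end{thebibliography}

\end{document}
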